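# No Classifier Makes Long-Horizon Policy Iteration Universally Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification-based policy iteration repeatedly trains a classifier on rollouts of the current policy and adopts it as the next policy. Standard classifiers become optimal on every distribution as their capacity and data grow. We prove that the iteration cannot inherit this property. For every discount factor $\gamma>1/2$, every large enough action set, and every learning method able to fit lookup tables, there is one fixed MDP with bounded concentrability on which the value of the returned policy tends to the *worst possible value* along a sequence of ever larger runs. The classifier may be warm-started and may grow arbitrarily fast between iterations. Two actions suffice for inconsistency when $\gamma$ is close to one. The result is sharp. With $m$ steps of lookahead it holds whenever $\gamma+\gamma^m>1$, and otherwise histogram classifiers are consistent on every measurable MDP covered by the sampling distribution.

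**Keywords:** reinforcement learning, approximate policy iteration, reduction to classification, universal consistency.

## 1. Introduction

Classification-based policy iteration (Lagoudakis and Parr, 2003) replaces the improvement step of policy iteration by supervised learning. Its appeal is that any good classifier can be plugged in. Since Stone (1977), a basic requirement on a classifier has been *universal consistency*: given enough data, it should approach the optimum on every problem. We ask whether some classifier makes policy iteration meet the same requirement.

Lazaric, Ghavamzadeh and Munos (2016) raised the question of consistency for their direct policy iteration (DPI) algorithm. Their performance bound contains the *inherent greedy error*, which measures how well a policy space represents the greedy policies of its own members. They observed that enlarging the space also enlarges the set of targets. They proved that the error vanishes for partition classifiers when rewards are Lipschitz and transitions are Lipschitz in total variation. They also gave an example, based on misaligned partitions, where it does not vanish. Their positive result excludes typical deterministic systems. Their example concerns one family of classifiers, and it bounds from below a term of an upper bound rather than the loss. It thus remained possible that DPI is always consistent, or that a better classifier would make it so.

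Other known failures do not decide the matter. The examples of Bertsekas and Tsitsiklis (1996), Young and Sutton (2020) and Russo (2020) use an approximator that is too small for the given MDP, and enlarging it removes the failure. Krishnamurthy, Li and Sekhari (2025) and Li (2026) prove exponential sample lower bounds for policy spaces that are not closed under improvement, but each of their instances is solved with enough data. On the positive side, sufficient lookahead is known to stabilize some forms of policy iteration (Winnicki et al., 2021; Winnicki and Srikant, 2023). Value-based local averaging is known to be consistent under smoothness assumptions (Ormoneit and Sen, 2002; Shah and Xie, 2018).

We answer the question for all classifiers at once. Our main result, Theorem 9, fixes the MDP first and lets capacity and data grow afterwards. It applies to empirical risk minimization over any dense sequence of VC classes, including neural networks. Theorem 5 is a converse that needs no smoothness.

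Sections 2 and 3 give the notation and the algorithm. Section 4 proves the converse and Section 5 the impossibility theorem. Section 6 gives a piecewise affine example and three ways to recover consistency. Section 7 discusses what remains open.

## 2. Preliminaries

An MDP has a bounded Borel state space $\mathcal X$ in a Euclidean space, actions $\{0,\dots,A-1\}$, a measurable reward $r$ with values in $[0,1]$, a Markov kernel $P_a$ for each action, and a discount factor $\gamma\in(0,1)$. Put $V_{\max}=1/(1-\gamma)$. Policies are measurable and, unless stated otherwise, deterministic. The symbols $P^\pi,V^\pi,Q^\pi,V^*,Q^*$ have their usual meaning. We write $\mathcal T$ for the optimal Bellman operator, $P^*$ for the kernel of an optimal policy $\pi^*$, and $\mu f$ for $\int f\,d\mu$.

The *loss* of $\pi$ is $D^\pi=V^*-V^\pi$, and the *gap* of action $a$ is $g_a=V^*-Q^*(\cdot,a)$. With $g_\pi(x)=g_{\pi(x)}(x)$,

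$$D^\pi=g_\pi+\gamma P^\pi D^\pi. \tag{1}$$

Fix a lookahead depth $m\ge1$, where $m=1$ is ordinary policy iteration. Define

$$Q_m^\pi(\cdot,a)=r(\cdot,a)+\gamma P_a\mathcal T^{m-1}V^\pi,\qquad W^\pi=V^*-\mathcal T^{m-1}V^\pi,\qquad u_a^\pi=\gamma P_aW^\pi .$$

A greedy action minimizes the *price* $G^\pi(\cdot,a)=V^*-Q_m^\pi(\cdot,a)=g_a+u_a^\pi$. The sequence $\mathcal T^tV^\pi$ increases to $V^*$, and $\mathcal T$ dominates the Bellman operator of $\pi^*$. Hence

$$0\le\min_aG^\pi(\cdot,a)\le W^\pi\le\min\big\{D^\pi,\ (\gamma P^*)^{m-1}D^\pi\big\}. \tag{2}$$

Training states are drawn from a distribution $\rho$, and performance is measured under a distribution $\mu$.

**Assumption 1** *For all $t\ge0$ and all actions $a_1,\dots,a_t$, the measure $\mu P_{a_1}\cdots P_{a_t}$ is absolutely continuous with respect to $\rho$.*

## 3. The DPI Algorithm with a General Classifier

A *scheme* is a sequence of runs of the algorithm in Figure 1, indexed by $n$, with $K_n\to\infty$.

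> **Input:** distribution $\rho$, number of iterations $K_n$, sample sizes $N_{n,k}$, rules $R_{n,k}$
>
> **Initialize:** $\pi_0\equiv0$
>
> **for** $k=0,\dots,K_n-1$ **do**
> 1. Draw $N_{n,k}$ independent states $x_i$ from $\rho$.
> 2. For each $x_i$ and each action $a$, simulate a label $Y_i(a)$ estimating $Q_m^{\pi_k}(x_i,a)$.
> 3. Let $\pi_{k+1}$ be the output of $R_{n,k}$ on the training set $(x_i,Y_i)_i$.

Figure 1: Run $n$ of a scheme.

For $m=1$, a label is the average of $M_n$ rollouts of length $H_n\to\infty$. For $m\ge2$ we use sparse sampling (Kearns et al., 2002) and also require $M_n\to\infty$. The label is then $r(x,a)$ plus $\gamma$ times the average, over $M_n$ sampled successors, of the largest depth-$(m-1)$ label at that successor. Labels lie in $[0,V_{\max}]$. By induction on $m$, their bias tends to zero uniformly over MDPs, policies and states.

A *rule* may depend on the current training set, on internal randomness, and on the training sets and randomness of earlier iterations. Its prediction at $x$ must be jointly measurable in these arguments and $x$.

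**Definition 1** *A scheme is universally consistent if $\mathbb E\,\mu D^{\pi_{K_n}}\to0$ for every MDP and every $\mu$ satisfying Assumption 1.*

The impossibility theorem takes $\mathcal X=[0,1]$ with $\rho$ uniform, and it asks only that the rules solve elementary supervised problems. A *$d$-table* is a conditional law of $Y\in[0,V_{\max}]^A$ given $x$ that depends only on the first $d$ binary digits of $x$. If its mean is $q$, the *regret* of a policy $\pi$ is

$$\int\big[\max_aq(x,a)-q(x,\pi(x))\big]\rho(dx).$$

**Definition 2** *A scheme learns tables if, for all $d$ and $\epsilon>0$,*

$$\lim_{n\to\infty}\ \sum_{k<K_n}\ \sup\ \mathbb P\big(\text{the output of }R_{n,k}\text{ has regret}>\epsilon\big)=0. \tag{3}$$

*The supremum is over the $d$-table that generates the current training set and over the earlier history.*

For example, let the spaces $\Pi_n$ approximate every policy in $\rho$-measure and have VC or Natarajan dimension $h_n$. The usual uniform deviation bound shows that DPI, which maximizes $\sum_iY_i(\pi(x_i))$ over $\Pi_n$, learns tables when $(h_n\log N_n+\log K_n)/N_n\to0$. Acting greedily on a regression estimate also learns tables, provided the estimate satisfies (3) with its $L^1$ error in place of the regret.

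## 4. Consistency When $\gamma+\gamma^m\le1$

In this section a run uses the same rule and sample size at every iteration.

### 4.1 Error at Each Iteration

**Definition 3** *A local averaging rule selects an action maximizing $\hat q_a(x)=\sum_iS_i(x)Y_i(a)$. The weights $S_i(x)\ge0$ depend on the training states only and have sum at most one. For an independent $X\sim\rho$, they satisfy Stone's conditions as $n\to\infty$:*

1. *$\mathbb E\sum_iS_i(X)f(x_i)\le c\,\rho f$ for a constant $c$ and all $f\ge0$;*
2. *$\mathbb E\sum_iS_i(X)\,\mathbb I\{\|x_i-X\|\le\delta\}\to1$ for every $\delta>0$;*
3. *$\mathbb E\max_iS_i(X)\to0$.*

Standard examples are nearest-neighbor rules and *histogram rules* (Györfi et al., 2002). A histogram rule averages over the cells of a partition with $o(N)$ cells whose largest diameter tends to zero, and it selects one action per cell. This is DPI with a universal family in the sense of Lazaric et al. (2016).

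Let $\bar P=A^{-1}\sum_aP_a$, $\ \nu=\sum_{t\ge0}2^{-t-1}\mu\bar P^t$ and $B=2A$. Then $\mu\le2\nu$, and $\nu P^\pi\le B\nu$ for every $\pi$. Assumption 1 says that $\nu\ll\rho$. For a random function $f$, put $\|f\|_p=(\mathbb E\,\nu|f|^p)^{1/p}$. Jensen's inequality gives $\|P^\pi f\|_p\le B^{1/p}\|f\|_p$. Writing $u^\pi=\max_au_a^\pi$, we obtain from (2)

$$\|u^\pi\|_p\le\gamma^mB^{m/p}\|D^\pi\|_p. \tag{4}$$

Set $Sf(x)=\sum_iS_i(x)f(x_i)$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in the current policy. A random function $e$ is *negligible* if it is bounded by a constant and $\|e\|_1=o(1)$. In that case $\|e\|_p=o(1)$ for every fixed $p$.

**Lemma 4** *Under Assumption 1, if the labels come from a policy $\pi$, then $\hat q_a-(SV^*-g_a-Su_a^\pi)$ is negligible. Moreover, $\mathbb E\,\nu(Sf)\le c\,\nu f+o(1)\sup f$ uniformly over bounded deterministic $f\ge0$.*

The proof is in Appendix A.

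### 4.2 Error Propagation

**Theorem 5** *Let Assumption 1 hold. Suppose that $\gamma+\gamma^m<1$ and the scheme uses a local averaging rule, or that $\gamma+\gamma^m=1$ and it uses a histogram rule. Then there are $\chi<1$ and $\epsilon_n\to0$ such that, in run $n$, for every initial policy and every $k$,*

$$\mathbb E\,\mu D^{\pi_k}\le2V_{\max}\chi^k+\epsilon_n .$$

**Remark (the inherent greedy error).** The theorem does not need this error to vanish. For $\gamma\le1/2$ it shows that DPI is consistent on the example of Lazaric et al. (2016, Section 5.1), once $\rho$ also gives mass to the absorbing state.

**Remark (origin of the threshold).** The factor $\gamma^m/(1-\gamma)$ in the proof is familiar from sup-norm bounds for greedy policies (Singh and Yee, 1994). A classifier gives no sup-norm control, so we use $L^p$ propagation (Munos, 2007) with a large exponent.

**Proof** Let $\pi'$ be the policy computed from $\pi$. Compare $\pi'(x)$ with $\pi^*(x)$, whose gap is zero. Since $u_a^\pi\ge0$, Lemma 4 gives $g_{\pi'}\le Su^\pi+e$ with $e$ negligible. Jensen's inequality and the second part of the lemma give $\|Su^\pi\|_p\le c^{1/p}\|u^\pi\|_p+o(1)$. When $\gamma B^{1/p}<1$, (1) and (4) now yield

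$$\|D^{\pi'}\|_p\le\frac{\gamma^m(cB^m)^{1/p}}{1-\gamma B^{1/p}}\,\|D^\pi\|_p+o(1).$$

This also holds for random $\pi$, because each training set is fresh. The coefficient tends to $\gamma^m/(1-\gamma)$ as $p\to\infty$. If $\gamma+\gamma^m<1$, fix $p$ so that the coefficient is below one, iterate, and use $\mu\le2\nu$. The case of equality needs a two-step estimate, given in Appendix A. ■

## 5. Inconsistency When $\gamma+\gamma^m>1$

Put $\beta=\gamma^m$ and note that $\gamma>1/2$. The construction rests on a simple trap. Two groups of states can each exit, or pay a toll and pass control to the other. One group averages its labels over a row of a square array, and the other over a column. Paying can be right on average for both, yet at the intersection they pay forever.

A loss $\delta$ behind the exits justifies a toll of almost $\beta\delta$, so the trap creates a loss of almost $\beta\delta/(1-\gamma)>\delta$. We connect such traps in a loop and add a trigger that starts it. We then show that every classifier can be made to average in the required way.

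### 5.1 The MDP

Choose $\xi\in(0,1/20]$ and a power of two $J\ge1/\xi$. Let $\Omega$ be a $J\times J$ array, and split it into $\ell$ *menus* of equal size. We require

$$\tau:=1-4\xi,\qquad\kappa:=\frac{\ell(1-\gamma)}{\tau}<\beta,\qquad\kappa\le\frac58,\qquad\Big(1-\frac1\ell\Big)\kappa\le\frac\xi2. \tag{5}$$

The MDP uses $1+J^2/\ell$ actions, and any surplus actions duplicate action 1. We use two choices that satisfy (5):

- $\ell=1$ with $\xi$ small enough, which is possible because $\beta>1-\gamma$.
- $\xi=1/20$, $J=32$ and $\ell=1024$, when $\beta>51200(1-\gamma)$. This choice uses two actions.

A state consists of a *node*, a *world* $w=(w_1,w_2,\dots)\in\Omega^{\mathbb N}$, and an infinite string of *noise* bits. Every transition preserves the world and redraws the noise uniformly. We specify costs, and the reward is one minus the cost. Every state will have an action of cost zero. Thus $V^*\equiv V_{\max}$, and $D^\pi$ is the expected discounted cost.

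One node is an absorbing *sink* of cost zero. A *free move* costs nothing, passes through its own corridor of $m-1$ nodes without costs or choices, and then arrives at a random destination. Any unassigned probability goes to the sink. The price of a free move is $\beta$ times the expected value of $D^\pi$ at its destination. This price is also the loss of $\pi$ at a state where $\pi$ makes that move.

Each node is assigned a *view* of $\Omega$: the whole element, its row, its column, or nothing. The default is nothing. Views do not affect the dynamics. They will determine how states are written as real numbers.

**The trigger.** It has three kinds of nodes.

- $\mathsf{clock}_t$, for $t=1,2,3$. Action 0 costs $c_t=(\beta/2)^t$ and leads to the sink. Action 1 is a free move to $\mathsf{clock}_{t-1}$, where $\mathsf{clock}_0$ is the sink.
- $\mathsf{seed}_{i,\omega}$, for $i\ge1$ and $\omega\in\Omega$. Action 0 costs $\mathbb I\{w_i=\omega\}$ and action 1 costs $\mathbb I\{w_i\ne\omega\}$. Both lead to the sink.
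- $\mathsf{switch}_U$, for $U\subseteq\Omega$, which views the whole element. Both its actions are free moves.

Put $v=\beta c_3/2$ and $\theta_i=\xi v(4J^2)^{-i}$. Action 0 of $\mathsf{switch}_U$ leads to $\mathsf{clock}_3$ with probability $1/2$, and to each $\mathsf{seed}_{i,\omega}$ with $\omega\notin U$ with probability $\theta_i$. Action 1 leads to $\mathsf{clock}_2$ with probability $\beta/4$, and to each $\mathsf{seed}_{i,\omega}$ with $\omega\in U$ with probability $\theta_i$. Either clock, when it plays action 0, contributes exactly $v$ to the price of the action leading to it. Also,

$$J^2\sum_{i>j}\theta_i\le\theta_j/3\qquad(j\ge0). \tag{6}$$

**The levels.** Let $\lambda=\beta/\kappa>1$ and $\alpha_i=\lambda^{-i}/\tau$. There are levels $i=0,\dots,L$, and level $i$ has toll $\tau\alpha_i\le1$. Each level has the following nodes, for all $U\subseteq\Omega$, all menus $\Gamma$ and all $\omega\in\Omega$.

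| Node | View | Action 0 exits through port | Other actions pay the toll and move to |
|---|---|---|---|
| $\mathsf{select}_{U,\Gamma}$ | whole element | $U$ | $\mathsf a_\omega$, one action for each $\omega\in\Gamma$ |
| $\mathsf a_\omega$ | column | $\Omega\setminus\{\omega\}$ | $\mathsf b_\omega$ |
| $\mathsf b_\omega$ | row | $\mathrm{row}(\omega)\setminus\{\omega\}$ | $\mathsf c_\omega$ |
| $\mathsf c_\omega$ | column | $\mathrm{col}(\omega)\setminus\{\omega\}$ | $\mathsf b_\omega$ |

*Entrance $U$* of a level is the uniform distribution on its $\ell$ nodes $\mathsf{select}_{U,\Gamma}$. For $i<L$, *port $U$* of level $i$ is a free move to entrance $U$ of level $i+1$. Port $U$ of level $L$ is a free move to entrance $U$ of level $L-1$ with probability $\lambda^{-2}$, and to $\mathsf{switch}_U$ with probability $(1-\kappa^2)\alpha_L/(\beta v)$. We take $L\ge1$ large enough that these probabilities sum to at most one. Its parity will be chosen later.

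For a given policy and world, define three normalized quantities:

- $z_{i,U}$ is the price of port $U$ of level $i$, divided by $\alpha_i$;
- $y_{i,U}$ is the expected loss from entrance $U$ of level $i$, multiplied by $\kappa/\alpha_i$;
- $s_U$ is the expected loss from $\mathsf{switch}_U$, divided by $v$.

The constants were chosen so that

$$z_{i,U}=y_{i+1,U}\quad(i<L),\qquad z_{L,U}=y_{L-1,U}+(1-\kappa^2)s_U. \tag{7}$$

**The distributions.** The nodes other than seeds are called *main nodes*. They are finitely many, and we add copies of the sink to make their number a power of two. Under $\rho$ they share mass $1/2$ equally, and $\mathsf{seed}_{i,\omega}$ has mass $2^{-i-1}/J^2$. Under $\mu$ the node is drawn from entrance $\Omega$ of level 0. Under both, the world and the noise are uniform and independent of the node.

The world stays uniform along any trajectory. In every world and at every time $t\ge1$, the probability of being at $\mathsf{seed}_{i,\omega}$ is at most $\theta_i\le2^{-i}/J^2$. Hence there is a constant $C$ such that, for all $t\ge0$ and all policies $\sigma_1,\dots,\sigma_t$,

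$$\mu P^{\sigma_1}\cdots P^{\sigma_t}\le C\rho,\qquad\rho P^{\sigma_1}\cdots P^{\sigma_t}\le C\rho. \tag{8}$$

For any two policies, $|V^\pi-V^{\pi'}|\le V_{\max}\sum_t(\gamma P^\pi)^t\,\mathbb I\{\pi\ne\pi'\}$. Also $\max_a|G^\pi-G^{\pi'}|\le P^{\sigma_1}\cdots P^{\sigma_m}|V^\pi-V^{\pi'}|$ for suitable policies $\sigma_1,\dots,\sigma_m$. Therefore

$$\max\Big\{\mu|D^\pi-D^{\pi'}|,\ \rho\big(\max_a|G^\pi-G^{\pi'}|\big)\Big\}\le CV_{\max}^2\,\rho(\pi\ne\pi'). \tag{9}$$

### 5.2 Policy Iteration with Partial Views

Fix $j\ge1$. Let $\bar G^\pi$ be the conditional expectation of $G^\pi$ under $\rho$, given the node, the blocks $w_1,\dots,w_{j-1}$, and the node's view of $w_j$. Let $F_j$ be the set of states at main nodes or at seeds of index at most $j$. Call $\pi'$ a *successor* of $\pi$ if

$$\bar G^\pi(x,\pi'(x))\le\min_a\bar G^\pi(x,a)+\zeta_j\quad\text{for all }x\in F_j,\qquad\zeta_j=\tfrac12\min\{\xi\alpha_L,\ c_3,\ \beta\theta_j\}.$$

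A level is *idle* if all its nodes always exit. It is *armed* if the following holds in every world, with $\omega=w_j$. The nodes $\mathsf a_\omega,\mathsf b_\omega,\mathsf c_\omega$ pay, and $\mathsf{select}_{U,\Gamma}$ moves to $\mathsf a_\omega$ if $\omega\in U\cap\Gamma$ and exits otherwise.

Paying forever costs $\tau\alpha_i/(1-\gamma)=\ell\alpha_i/\kappa$. So, for a level that is idle or armed,

$$y_{i,U}=\begin{cases}1+(1-1/\ell)\kappa z_{i,U}&\text{if the level is armed and }w_j\in U,\\ \kappa z_{i,U}&\text{otherwise.}\end{cases} \tag{10}$$

**Lemma 6** *Let $\pi'$ be a successor of $\pi$. Fix a level $i$, and let $z_U=z_{i,U}$ be computed under $\pi$. Each condition below is required for all $U$ and $w$.*

*(a) If $z_U\le1-5\xi$, the level is idle under $\pi'$.*

*(b) If $|z_U-1|\le\xi$, the level is idle under $\pi'$.*

*(c) If the level is idle under $\pi$ and $|z_U-\mathbb I\{w_j\in U\}|\le\xi$, it is armed under $\pi'$.*

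**Proof** Measure prices in units of $\alpha_i$. It suffices to show that the claimed action wins by at least $\xi$. Consider a paying action that leads to a node with port $U'$. By (2), its price is at least $\tau+\gamma\min\{\tau,z_{U'}\}$. If the level is idle, its price is at most $\tau+z_{U'}$. Note that $(1+\gamma)\tau\ge1.2\ge1+2\xi$.

**(a)** Paying has price at least $\tau=1-4\xi$, which exceeds every port price by at least $\xi$.

**(b)** Paying has price at least $(1+\gamma)\tau$, and exiting has price at most $1+\xi$.

**(c)** Consider a world with $w_j=\omega$. At $\mathsf b_\omega$, the conditional expectation averages over $\mathrm{row}(\omega)$. The average exit price is thus at least $1-1/J-\xi\ge1-2\xi$. The port of $\mathsf c_\omega$ is disjoint from this row, so paying has average price at most $\tau+\xi=1-3\xi$. The same argument applies at $\mathsf a_\omega$ and $\mathsf c_\omega$, with the column in place of the row.

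Now consider $\mathsf{select}_{U,\Gamma}$. If $\omega\notin U$, exiting has price at most $\xi$ and wins. If $\omega\in U$, exiting has price in $[1-\xi,1+\xi]$. Moving to $\mathsf a_\omega$, when available, has price at most $1-3\xi$. Moving to $\mathsf a_{\omega'}$ with $\omega'\ne\omega$ has price at least $(1+\gamma)\tau$. ■

**Lemma 7** *Let $\bar\pi_0\equiv0$, and let each $\bar\pi_{k+1}$ be a successor of $\bar\pi_k$. For $k\ge L+3$ we have $\mu D^{\bar\pi_k}\ge1$. If moreover $k-L-3$ is even, then $\mu D^{\bar\pi_k}\ge V_{\max}/\ell$.*

**Proof** *The trigger.* By induction, the loss at $\mathsf{clock}_t$ is $c_t$ for $k<t$ and zero for $k\ge t$. Indeed, its free move has price $2c_t$ while the preceding clock pays, and price zero afterwards.

For $k\ge1$, seeds of index below $j$ have loss zero, because their block is known. Seeds of index $j$ compare average prices $J^{-2}$ and $1-J^{-2}$, and so play action 0.

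Under $\bar\pi_1$, the two actions of $\mathsf{switch}_U$ therefore have prices

$$v+\beta\theta_j\,\mathbb I\{w_j\notin U\}\qquad\text{and}\qquad v+\beta\theta_j\,\mathbb I\{w_j\in U\},$$

up to additive terms in $[0,\beta\theta_j/3]$ that come from later seeds and are bounded by (6). Thus $\bar\pi_2$ plays action 0 there exactly when $w_j\in U$. Under $\bar\pi_2$, only $\mathsf{clock}_3$ still pays. By (6), up to an additive term in $[0,\xi/3]$,

$$s_U=1\quad(k=0,1),\qquad s_U=\mathbb I\{w_j\in U\}\quad(k=2),\qquad s_U=0\quad(k\ge3).$$

*The first iterations.* When all levels are idle, (7) and (10) give $z_{i,U}=\kappa^{L-i}s_U$. For $i<L$ this is at most $\kappa(1+\xi)\le1-5\xi$. By Lemma 6, all levels are idle for $k\le2$. At $k=3$, level $L$ is armed and the others are idle.

*The later iterations.* We claim that for $k\ge3$, level $i$ is armed if $k-3-(L-i)$ is even and nonnegative, and is idle otherwise. Suppose this holds at time $k$. The *source* of level $i$ is level $i+1$ if $i<L$, and level $L-1$ if $i=L$. By (7), each $z_{i,U}$ equals the $y$-value of the source plus a term in $[0,\xi/3]$.

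Fix $U$ and $w$, and let $Z=\max_iz_{i,U}$. We use (5) and (10).

- If $w_j\notin U$, then $Z\le\kappa Z+\xi/3$, so $Z\le\xi$.
- If $w_j\in U$, then $Z\le\max\{1+\xi Z/2,\ \kappa Z\}+\xi/3$, so $Z\le1+\xi$.

A level with an armed source is idle by parity, and these bounds show that it satisfies Lemma 6(c). A level with an idle source has $z_{i,U}\le\kappa(1+\xi)+\xi/3\le1-5\xi$, so it satisfies Lemma 6(a). This proves the claim at time $k+1$.

For $k\ge L+3$, either level 0 or level 1 is armed. In the first case, $\mu D^{\bar\pi_k}\ge\alpha_0/\kappa=V_{\max}/\ell\ge1$. In the second, $z_{0,\Omega}\ge1$, so $\mu D^{\bar\pi_k}\ge\alpha_0\ge1$. ■

### 5.3 Arbitrary Classifiers

A scheme that learns tables eventually uses any fixed set of digits correctly. The next lemma, proved in Appendix A, says that each run nevertheless ignores all sufficiently late digits of its training states.

**Lemma 8** *Fix a run $n$, a finite set $\mathcal Y$ of label vectors, and $\delta>0$. Let $\tilde\pi_{k+1}$ be the output of $R_{n,k}$ when the digits beyond position $d'$ of the current training states are redrawn uniformly, with all other inputs unchanged. For all large enough $d'$, every MDP whose labels lie in $\mathcal Y$ satisfies*

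$$\sum_{k<K_n}\mathbb E\,\rho(\tilde\pi_{k+1}\ne\pi_{k+1})\le\delta .$$

**Theorem 9** *Let $\gamma+\gamma^m>1$, $\mathcal X=[0,1]$, and let $\rho$ be uniform. There are constants $A_0,C,k_0$, depending only on $\gamma$ and $m$, with the following property. For every scheme with at least $A_0$ actions that learns tables, there are an MDP with $V^*\equiv V_{\max}$, a distribution $\mu$ satisfying (8), and indices $n_1<n_2<\cdots$ such that in run $n=n_j$, with probability at least $1-2/j$,*

$$\mu V^{\pi_{K_n}}\le\frac1j,\qquad\text{and}\qquad\mu D^{\pi_k}\ge1-\frac1j\quad\text{for all }k_0\le k\le K_n .$$

*If $\gamma^m>51200(1-\gamma)$, the statement also holds with $A_0=2$, after replacing the first inequality by $\mu D^{\pi_{K_n}}\ge V_{\max}/1024-1/j$.*

**Remark (strength of the failure).** Zero is the smallest value that a policy can have. The failure begins after a number of iterations that does not grow with $n$. The initial policy has loss at most $2\kappa^L$, so by taking $L$ large we can make the algorithm start arbitrarily close to optimal.

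**Remark (the exact threshold).** Together, Theorems 5 and 9 show that *a universally consistent scheme that learns tables exists for every finite action set if and only if $\gamma+\gamma^m\le1$.* For ordinary policy iteration this reads $\gamma\le1/2$. Even with two actions, the lookahead depth needed is $(1+o(1))V_{\max}\log V_{\max}$ as $\gamma\to1$.

**Remark (dependence on the scheme).** Only the parity of $L$ and the way states are written as real numbers depend on the scheme. The diagonal choice below is in the tradition of the slow-rate theorems for classification (Devroye, 1982). Here it prevents convergence altogether.

**Proof** Use the MDP of Section 5.1, with $\ell=1$ for the first statement and $\ell=1024$ for the second. Choose the parity of $L$ so that $K_n-L-3$ is even for infinitely many $n$.

*Tolerances.* The conditioning that defines $\bar G^\pi$ divides $F_j$ into finitely many cells of positive mass. By (9), there is $\eta_j>0$ such that $\rho(\pi\ne\pi')\le\eta_j$ implies

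$$|\bar G^\pi-\bar G^{\pi'}|\le\zeta_j/4\ \text{ on }F_j,\qquad\mu|D^\pi-D^{\pi'}|\le1/j. \tag{11}$$

Put $\epsilon_j=\zeta_j\eta_j/8$. Costs take finitely many values, so the labels of run $n$ lie in a finite set $\mathcal Y_n$. None of these objects depends on how states are written.

*Writing states as real numbers.* Divide $[1/2,1]$ equally among the main nodes, and divide $[2^{-i-1},2^{-i})$ equally among the seeds of index $i$. Each node is then a binary prefix. At each node we assign the bits of the world to distinct later positions, leaving infinitely many positions for the noise. Any such assignment turns $\rho$ into the uniform distribution. Dyadic rationals are almost surely never visited and may be treated as sink states.

We assign positions in stages $j=1,2,\dots$, starting with $n_0=d_0'=0$.

1. At each main node, place the bits of $w_j$ that belong to its view in unused positions beyond $d'_{j-1}$. Let $d_j$ exceed all positions assigned so far, and also the prefix lengths of the main nodes and of the seeds of index at most $j$.
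2. Choose $n_j>n_{j-1}$ such that $K_{n_j}-L-3$ is even and nonnegative, the label bias is at most $\epsilon_j$, and the sum in (3) for $(d_j,\epsilon_j)$ is at most $1/j$.
3. Choose $d'_j>d_j$ by Lemma 8, for run $n_j$, the set $\mathcal Y_{n_j}$ and $\delta=\epsilon_j/(jV_{\max})$.
4. At each main node, place the remaining bits of $w_j$ beyond $d'_j$. At the seeds of index $j$, place the entire world beyond $d'_j$.

Skipping a position at each stage, and every second position at the seeds, leaves room for the noise. This defines a single MDP.

*Run $n_j$ averages according to the views.* Condition on the history before iteration $k$. Since transitions redraw the noise, the law of a label depends only on the node and the world. Redraw the digits of the training states beyond $d'_j$. The modified sample is i.i.d., and its label law is as follows.

- At a main node, the retained world bits are exactly $w_1,\dots,w_{j-1}$ and the view of $w_j$. All of them precede position $d_j$.
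- At a seed of index $i<j$, the label depends only on $w_i$, which also precedes position $d_j$.
- At all other seeds, the relevant block is averaged out. They all have the same label law, and together they occupy $(0,2^{-j})$.

The modified sample therefore comes from a $d_j$-table whose mean is within $\epsilon_j$ of $V_{\max}-\bar G^{\pi_k}$.

By steps 2 and 3 and Markov's inequality, with probability at least $1-2/j$ the following holds for all $k<K_{n_j}$. The policy $\tilde\pi_{k+1}$ has regret at most $\epsilon_j$ for this table, and $\rho(\tilde\pi_{k+1}\ne\pi_{k+1})\le\epsilon_j/V_{\max}$. On this event,

$$\int\Big[\bar G^{\pi_k}(x,\pi_{k+1}(x))-\min_a\bar G^{\pi_k}(x,a)\Big]\rho(dx)\le4\epsilon_j. \tag{12}$$

*Errors do not accumulate.* We construct a sequence of successors $\bar\pi_k$ with $\rho(\pi_k\ne\bar\pi_k)\le\eta_j$, starting from $\bar\pi_0=\pi_0$. Suppose $\bar\pi_k$ is given. The integrand in (12) exceeds $\zeta_j/2$ on a set of mass at most $8\epsilon_j/\zeta_j=\eta_j$. On that set, let $\bar\pi_{k+1}$ minimize $\bar G^{\bar\pi_k}$. Elsewhere, let it equal $\pi_{k+1}$. By the first part of (11), $\bar\pi_{k+1}$ is a successor of $\bar\pi_k$.

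Lemma 7 and the second part of (11) now give all the claims, with $k_0=L+3$. ■

## 6. Extensions

### 6.1 Piecewise Affine Dynamics

For grid classifiers, the loop can be realized by very regular dynamics if we may choose the initial policy.

**Proposition 10** *Let $\gamma+\gamma^m>1$. There is an MDP on finitely many planar rectangles, with $V^*\equiv V_{\max}$, that has the following properties. On each rectangle, every action has a constant reward and applies a fixed mixture of affine maps. For every $n\ge\log_2J$, DPI on the grid of mesh $2^{-n}$, with exact cell averages of $Q_m^\pi$, has an initial grid policy from which $\mu V^{\pi_k}=0$ at every second iteration from some point on.*

**Proof** Take $\ell=1$, delete the trigger, and redirect moves into it to the sink. Represent the nodes by disjoint rectangles with integer lower-left corners. The width is 1 if the node's view reveals the row, and $1/J$ otherwise. The height is defined in the same way from the column. Transitions preserve the relative position $(t_1,t_2)\in[0,1)^2$, and $\rho$ and $\mu$ are uniform within each rectangle.

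Put $b=\log_2J$. Let digits $n-b+1,\dots,n$ of $t_1$ and $t_2$ be the row and the column of $\omega$. A grid cell determines the earlier digits and the node's view of $\omega$, and nothing else. Cell averages are thus conditional expectations of the kind used in Section 5.2, with $\omega$ in the role of $w_j$.

Start with level $L$ armed and the others idle. This can be done by a grid policy, in which $\mathsf a_\omega,\mathsf b_\omega,\mathsf c_\omega$ pay whenever their view agrees with $\omega$. The induction for $k\ge3$ in Lemma 7 then applies with $s_U=0$. ■

In this example every grid represents $Q^*$ and an optimal policy exactly.

### 6.2 Recovering Consistency

The failure disappears if transitions have densities, if values are bootstrapped, or if past labels are accumulated. The last two arguments adapt the averagers of Gordon (1995) and the expert algorithm of Even-Dar et al. (2009).

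**Proposition 11** *Let $m=1$, let $\gamma\in(0,1)$ be arbitrary, and let Assumption 1 hold. In each case below, the expected loss of the output tends to zero.*

*(a) Every $P_a(\cdot|x)$ has a density with respect to $\rho$, and DPI uses spaces $\Pi_n$ and sample sizes as in Section 3.*

*(b) With weights as in Definition 3, $\hat Q_0=0$ and $x'_{i,a}\sim P_a(\cdot|x_i)$, we iterate*
$$\hat Q_{k+1}(x,a)=\sum_iS_i(x)\big[r(x_i,a)+\gamma\max_b\hat Q_k(x'_{i,a},b)\big]$$
*on fresh samples, and output a policy greedy for $\hat Q_{K_n}$.*

*(c) With histogram estimates $\hat q_{k,a}$ of $Q^{\pi_k}(\cdot,a)$, we use the randomized policies*
$$\pi_k(a|x)\propto\exp\Big(\frac{1}{V_{\max}\sqrt{K_n}}\sum_{t<k}\hat q_{t,a}(x)\Big),$$
*and output $\pi_k$ for a uniformly random $k<K_n$.*

**Proof** **(a)** Any sequence of value functions has a weak-$*$ convergent subsequence in $L^\infty(\rho)$. Its images under $P_a$ converge pointwise, hence in $L^1(\rho)$. The set of all $Q^\pi$ therefore has a finite $\epsilon$-net in $L^1(\rho)$ for every $\epsilon$. The spaces $\Pi_n$ approximate the finitely many greedy policies of this net, so the inherent greedy error tends to zero.

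By the uniform deviation bound, $e_k=\max_aQ^{\pi_k}(\cdot,a)-Q^{\pi_k}(\cdot,\pi_{k+1}(\cdot))$ is then negligible. Lazaric et al. (2016, Section 4.2) prove that

$$D^{\pi_{k+1}}\le\gamma P^*D^{\pi_k}+(I-\gamma P^{\pi_{k+1}})^{-1}e_k .$$

Take $\|\cdot\|_p$ with $\gamma B^{1/p}<1$ and iterate.

**(b)** Let $E_k=\max_a|\hat Q_k-Q^*|$. The proof of Lemma 4 gives $E_{k+1}\le\gamma S(\max_aP_aE_k)+e$ with $e$ negligible. Hence $\|E_{k+1}\|_p\le\gamma(cB)^{1/p}\|E_k\|_p+o(1)$, which is a contraction for large $p$. The gap of the output is at most $2E_{K_n}$, and (1) concludes.

**(c)** Let $\psi$ be the $\rho$-density of $\sum_t\mu(\gamma P^*)^t$, and let $\psi_a=\psi\,\mathbb I\{\pi^*=a\}$. The performance difference identity (Kakade and Langford, 2002) gives

$$\mu D^{\pi_k}=\sum_a\int\psi_a\Big[Q^{\pi_k}(\cdot,a)-\sum_b\pi_k(b|\cdot)Q^{\pi_k}(\cdot,b)\Big]d\rho .$$

Replacing the fixed functions $\psi_a$ by their cell averages costs $o(1)$. Since $\pi_k$ is constant on cells, we may then replace $Q^{\pi_k}$ by its cell averages at no cost. Replacing those by $\hat q_k$ costs $o(1)$ in expectation. In each cell, exponential weights has average regret at most $V_{\max}(1+\log A)/\sqrt{K_n}$. Averaging over $k$ proves the claim. ■

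## 7. Conclusions

When $\gamma+\gamma^m>1$, no choice of classifier makes greedy policy iteration universally consistent over all finite action sets. The dynamics can turn patterns that the classifier has just learned to express into labels that it cannot yet resolve, and greedy updates amplify the resulting error. Some control of this moving target, such as the inherent greedy error provides, is therefore necessary in a general guarantee. When $\gamma+\gamma^m\le1$, none is needed.

Theorem 9 gives failure along a subsequence of runs, which suffices to refute consistency. It concerns rules that see states and labels rather than the simulated transitions. Three questions remain open.

- *A fixed number of actions.* For two actions, we locate the critical ratio $\gamma^m/(1-\gamma)$ only between 1 and 51200.
- *Other updates.* The construction uses a fixed sampling distribution and full greedy steps. It does not cover on-policy sampling or conservative mixtures.
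- *A single unending run.* Our schemes restart for each $n$, and the trigger fires once per run. A run whose classifier grows forever would need a recurring trigger.

## Appendix A. Proofs

**Proof [Lemma 4]** For every $f\in L^1(\rho)$,

$$\mathbb E\sum_iS_i(X)|f(x_i)-f(X)|\to0. \tag{13}$$

This is Stone's argument. Condition 2 proves it for bounded uniformly continuous $f$, and condition 1 extends it by density.

Let $\phi=d\nu/d\rho$. Truncating $\phi$ shows that a bounded $e$ with $\mathbb E\,\rho|e|=o(1)$ is negligible. Given the training states, $\hat q_a-SQ_m^\pi(\cdot,a)$ has vanishing bias and variance at most $V_{\max}^2\max_iS_i$, so it is negligible. We have $SQ_m^\pi(\cdot,a)=SV^*-Sg_a-Su_a^\pi$, and $Sg_a-g_a$ is negligible by (13) and condition 2. This proves the first claim.

For the second claim,

$$\mathbb E\,\nu(Sf)\le\mathbb E\sum_iS_i(X)(\phi f)(x_i)+(\sup f)\,\mathbb E\sum_iS_i(X)|\phi(X)-\phi(x_i)|.$$

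Apply condition 1 to the first term and (13) to the second. ■

**Proof [Theorem 5, case $\gamma+\gamma^m=1$]** We show that the new policy rarely has nearly maximal gaps at two consecutive steps. Fix the current policy $\pi$ and drop it from the notation.

Let $\mathsf E$ and $\mathsf E_\rho$ denote cell averages under $\nu$ and $\rho$. For $0\le f\le V_{\max}$,

$$\nu|\mathsf Ef-\mathsf E_\rho f|\le V_{\max}\,\rho|\phi-\mathsf E_\rho\phi|=o(1).$$

Also $\hat q_a-\mathsf E_\rho Q_m(\cdot,a)$ is negligible, by the variance bound within each cell. Hence $\hat q_a-\mathsf EQ_m(\cdot,a)$ is negligible. So is $\bar g_a-g_a$, where $\bar g_a=\mathsf Eg_a$. Define

$$e=2\max_a|\hat q_a-\mathsf EQ_m(\cdot,a)|+\min_a\bar g_a,\qquad h=(\bar g_{\pi'}-e)_+,\qquad\tilde W=\min_a(\bar g_a+u_a).$$

The function $e$ is negligible, and $h$ and $\pi'$ are constant on cells. Up to negligible functions, $g_{\pi'}\le h$, and $\tilde W\le W$ by (2). Wherever $h>0$, the choice of $\pi'$ gives

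$$h+\mathsf Eu_{\pi'}\le\mathsf Eu,\qquad h\le\bar g_a+\mathsf Eu_a\quad\text{for all }a. \tag{14}$$

Draw $X_0\sim\nu$ and $X_1\sim P^{\pi'}(\cdot|X_0)$, so that the law of $X_1$ is at most $B\nu$. Put $h_t=h(X_t)$, $\ \underline h=\min(h_0,h_1)$, $\ \overline h=\max(h_0,h_1)$ and $I=\nu(u^p)$. By (14), $\mathbb E\,\overline h^{\,p}\le(1+B)I$.

Let $s=(\log p)/(4p)$. We bound $\mathbb E\,\underline h^p$ in two parts. First, (14) and the inequality $ph^{p-1}t\le(h+t)^p$ give

$$\mathbb E\big[\underline h^p\,\mathbb I\{\tilde W(X_1)\ge s\underline h\}\big]\le\frac{\mathbb E[h_0^{p-1}\tilde W(X_1)]}{s}\le\frac{\mathbb E\,\nu(h^{p-1}\mathsf Eu_{\pi'})}{\gamma s}+o(1)\le\frac{I}{\gamma sp}+o(1).$$

The complementary part is at most $B\sum_a\mathbb E\,\nu(h^p\,\mathbb I\{\bar g_a+u_a<sh\})$. Consider a cell where the event for action $a$ has conditional probability $q>0$. There $\bar g_a<sh$, so $\mathsf Eu_a\ge(1-s)h$ by (14). The event itself contributes at most $sh$ to this mean. Hölder's inequality on its complement gives

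$$(1-2s)^ph^p\le(1-q)^{p-1}\mathsf E(u^p).$$

Since $q(1-q)^{p-1}\le1/p$, the complementary part is at most $ABI/(p(1-2s)^p)$. Altogether, $\mathbb E\,\underline h^p\le\delta_pI+o(1)$, where $\delta_p\to0$ as $p\to\infty$.

Now fix $\Lambda>0$ and take $p\ge2\Lambda$. Split according to whether $\underline h\le(1-\Lambda/p)\overline h$. As $\gamma\ge1/2$,

$$\Big(\frac{h_0+\gamma h_1}{1+\gamma}\Big)^p\le\exp(-\Lambda/3)\,\overline h^{\,p}+\exp(2\Lambda)\,\underline h^p .$$

Given $\epsilon>0$, choose $\Lambda$ large. For all large $p$, the expectation of the right side is then at most $\epsilon I+o(1)$. Applying (1) twice, followed by Jensen's inequality and (4), gives

$$\|D^{\pi'}\|_p\le\frac{(1+\gamma)\gamma^m(\epsilon B^m)^{1/p}}{1-\gamma^2B^{2/p}}\,\|D^\pi\|_p+o(1).$$

Here $(1+\gamma)\gamma^m=1-\gamma^2$. The $p$-th power of the coefficient therefore tends to $\epsilon B^{m+2\gamma^2/(1-\gamma^2)}$. Choose $\epsilon$ so that this limit is below one, fix a large $p$, and iterate. ■

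**Proof [Lemma 8]** Fix $k$. Let $Z$ list the training states of iterations $0,\dots,k$, and let $\upsilon$ be the internal randomness of those iterations. In every MDP, $Z$ is i.i.d. uniform and independent of $\upsilon$. Let $X\sim\rho$ be independent of everything else.

There are finitely many possible lists $y$ of labels. For each one, $R_{n,k}(Z,y,\upsilon)(X)$ is a finite-valued measurable function of $(Z,\upsilon,X)$. By martingale convergence, there are functions $R^{d'}$ that use only the first $d'$ digits of each entry of $Z$ and satisfy

$$\Delta_{d'}:=\sum_y\mathbb P\big(R_{n,k}(Z,y,\upsilon)(X)\ne R^{d'}(Z,y,\upsilon)(X)\big)\longrightarrow0\qquad(d'\to\infty).$$

This quantity does not depend on the MDP. Redrawing late digits changes neither $R^{d'}$ nor the law of $(Z,\upsilon)$. A union bound over $y$ thus gives $\mathbb E\,\rho(\tilde\pi_{k+1}\ne\pi_{k+1})\le2\Delta_{d'}$, however the labels depend on the states. Sum over the finitely many $k$. ■

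## References

D. Bertsekas and J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

L. Devroye. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 4:154–157, 1982.

E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 34:726–736, 2009.

G. Gordon. Stable function approximation in dynamic programming. In *ICML*, 1995.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208, 2002.

A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

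M. Lagoudakis and R. Parr. Reinforcement learning as classification: Leveraging modern classifiers. In *ICML*, 2003.

A. Lazaric, M. Ghavamzadeh, and R. Munos. Analysis of classification-based policy iteration algorithms. *Journal of Machine Learning Research*, 17:1–30, 2016.

G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.

R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 46:541–561, 2007.

D. Ormoneit and Ś. Sen. Kernel-based reinforcement learning. *Machine Learning*, 49:161–178, 2002.

D. Russo. Approximation benefits of policy gradient methods with aggregated states. arXiv:2007.11684, 2020.

D. Shah and Q. Xie. Q-learning with nearest neighbors. In *NeurIPS*, 2018.

S. Singh and R. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16:227–233, 1994.

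C. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5:595–620, 1977.

A. Winnicki, J. Lubars, M. Livesay, and R. Srikant. The role of lookahead and approximate policy evaluation in reinforcement learning with linear value function approximation. arXiv:2109.13419, 2021.

A. Winnicki and R. Srikant. On the convergence of policy iteration-based reinforcement learning with Monte Carlo policy evaluation. arXiv:2301.09709, 2023.

K. Young and R. Sutton. Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15268, 2020.
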